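# Static coupling laws with graph-independent emergent dynamics: A classification, and why bounded influence forces a funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous agents that are forced to synchronize follow an emergent dynamics. Under linear coupling and under funnel coupling, this dynamics does not depend on the undirected graph, which is what makes it usable for design. We find all laws with this property among the static continuous laws that use relative states, treat neighbors alike, meet a mild domain condition, and lock every group on every tree in exactly one way. In any state dimension, such a law is a node function applied to a sum of values of one odd edge function, and the emergent vector field is an M-estimator of the individual ones. No additivity, smoothness or monotonicity is assumed. If a single agent has bounded influence on a large group, the node function must blow up at the boundary of a bounded set, so that a funnel is unavoidable. If the law is also isotropic and attractive, and graph independence extends to balanced digraphs, only node-wise funnel coupling remains. Conversely, smooth vector agents on an undirected graph, under smooth strongly monotone funnel coupling, follow the emergent dynamics with an error linear in the funnel width, on finite horizons or under contraction. Finally, let all agents use the same coupling function in dimension at least two, and let the healthy ones be $\ell$-Lipschitz and contractive with rate $c$. Then no graph-independent law of our class keeps the emergent dynamics uniformly ultimately bounded against a fraction of faulty vector fields above $12c/\ell$. Euclidean funnel coupling does so exactly for the fractions below $c/(c+\ell)$.

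*Keywords:* synchronization, heterogeneous multi-agents, emergent dynamics, funnel coupling, converse theorem

## 1 Introduction

### 1.1 Collective behavior of synchronized agents

Under strong linear diffusive coupling, heterogeneous agents move along the average of their vector fields [8, 15]. This *blended dynamics* is the same on every connected undirected graph. One can therefore design the collective behavior first and distribute it among agents who know nothing about the network [10].

Lee, Trenn and Shim [11] found that averaging is not the only rule of this kind. They coupled scalar agents by the node-wise funnel law

$$u_i=\mu_i\Big(\frac{\nu_i}{\psi_i(t)}\Big)=\gamma_i\Big(\frac{|\nu_i|}{\psi_i(t)}\Big)\frac{\nu_i}{\psi_i(t)},\qquad \nu_i=\sum_{j\in\mathcal N_i}\alpha_{ij}(x_j-x_i),\tag{1}$$

whose gain $\gamma_i$ blows up at $1$. The collective velocity $h$ then solves $\sum_i\psi_i\mu_i^{-1}(h-f_i)=0$, where $f_i$ is the vector field of agent $i$. This rule is nonlinear, can approximate a median, and again does not involve the graph.

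Their discovery raises the question of what else can emerge. Could another law produce a trimmed mean, or reject outliers without a singular gain, or protect vector agents against any faulty minority? To answer such questions we need to describe all admissible laws.

### 1.2 Coupling laws and system class

We consider agents $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, with states $x_i\in\mathbb R^n$ and dynamics

$$\dot x_i=f_i(t,x_i)+u_i,\qquad u_i=U_{\theta_i}\Big(\frac{x_j-x_i}{\psi(t)}:j\in\mathcal N_i\Big).\tag{2}$$

Here $\mathcal N_i$ is the set of agents measured by agent $i$, and $\psi>0$ sets the precision. The *type* $\theta_i$ belongs to an arbitrary set and records the design choices of the agent. The function $U_\theta$ may have a different form for each number $d$ of neighbors. Graphs are connected, undirected and unweighted unless stated otherwise.

**Assumption 1** (coupling law). For each $\theta$ and $d\ge1$, the map $U_\theta$ is defined and continuous on an open connected set $D_\theta^d\subseteq(\mathbb R^n)^d$ containing $0$, and $U_\theta(0)=0$. Both $D^d_\theta$ and $U_\theta$ are invariant under permutations of the $d$ arguments. Let $Z\subseteq\mathbb R^n$ be the set of all entries of points of the sets $D_\theta^d$. For any $z,w\in Z$ there is a type $\theta$ with $(z,-z,w,-w)\in D^4_\theta$. ⋄

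The last condition says that opposite disagreements may occur together. It is automatic for laws defined everywhere, and it holds for (1) because the four entries add up to zero.

A *group* is a list of types $\theta_i$ and constant vectors $f_i$. A *locked state* of a group on a graph consists of a velocity $h$ and offsets $y_i$, taken modulo a common translation, such that

$$f_i+U_{\theta_i}(y_j-y_i:j\in\mathcal N_i)=h,\qquad i\in\mathcal N.\tag{3}$$

For constant $\psi$, this says that $x_i=ht+\psi y_i$ solves (2). Any emergent dynamics of the law must therefore assign the velocity $h$ to this group.

**Assumption 2** (locking). Every group has exactly one locked state on every tree. ⋄

This is the usual requirement of a unique quasi-steady state, imposed on trees only. It excludes laws that give up synchronization when the heterogeneity is large.

We call the law **graph independent** if, for each group, all locked states on all graphs have the same velocity $h(f_1,\dots,f_N)$. Its *emergent dynamics* is then

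$$\dot\xi=h\big(f_1(t,\xi),\dots,f_N(t,\xi)\big)=:f_{\rm em}(t,\xi).\tag{4}$$

Graph independence does not follow from the assumptions. The law $U=\frac1d\sum_kz_k$ satisfies both, but its velocity is the average of the $f_i$ weighted by the degrees.

### 1.3 Related approaches

The known results start from a coupling law and compute what emerges. This was done for linear coupling in [8, 10, 15], for scalar node-wise funnel coupling in [11], and for edge-wise funnel coupling in [9], where the average reappears. Passivity-based network theory obtains similar steady-state equations [4]. In all these works, a flow with zero sum is built into the law. We prove that such a flow has to exist. To our knowledge, no converse of this kind was available, even for scalar agents.

There are axiomatic descriptions of aggregation rules that make no reference to a network. Barczy and Páles [2] characterize scalar M-estimators through an axiom on merging samples, and Pivato [16] represents voting rules by group-valued scores under a similar axiom. Here the behavior under merging is a conclusion, and the feedback law itself is determined. Hendrickx, Olshevsky and Tsitsiklis [6] study what anonymous finite automata can compute by exchanging messages, which is a different model.

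Our proof uses two classical ideas. Identifying interchangeable subnetworks is a form of the Myhill–Nerode construction [14]. Passing from associativity to addition is standard for functional equations [1].

### 1.4 Emergent dynamics that can be realized

Under Assumptions 1 and 2, we show that the graph-independent laws are exactly those of the form

$$u_i=\mu_{\theta_i}\Big(\sum_{j\in\mathcal N_i}g\big((x_j-x_i)/\psi\big)\Big),$$

with $g$ odd and invertible and $\mu_\theta$ injective (Theorem 1). Thus composing the node-wise construction of [11] with the edge-wise construction of [9] exhausts the possibilities. Bounded influence of single agents forces $\mu_\theta$ to be a funnel function, and independence on balanced digraphs forces $g$ to be linear (Theorem 6). This leads to an axiomatic characterization of (1) (Corollary 8).

We then treat vector agents, whose emergent behavior is left for future work in [11]. Under smoothness and monotonicity assumptions, the network does follow (4) (Theorem 9). However, the protection that a healthy majority offers to scalar agents is lost, and no graph-independent law of our class can restore it (Theorem 11).

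### 1.5 Paper organization and notation

Section 2 contains the classification, Section 3 the approximation result, and Section 4 the consequences for design. Two longer proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm and $x_s=\frac1N\sum_ix_i$. A map $\phi$ is *strictly monotone* if $\langle\phi(u)-\phi(v),u-v\rangle>0$ for $u\ne v$. A vector field is *contractive* with rate $c>0$ if $\langle f(t,x)-f(t,y),x-y\rangle\le-c|x-y|^2$. A *funnel function* is a homeomorphism $\mu$ from a bounded open neighborhood of $0$ in $\mathbb R^n$ onto $\mathbb R^n$, with $\mu(0)=0$. It necessarily blows up at the boundary of its domain. An equation containing $U_\theta$ includes the assertion that $U_\theta$ is defined there.

We use two facts from topology.

- **(T1)** (Invariance of domain.) A continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^m$ is a homeomorphism onto an open set.
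- **(T2)** (Hilbert's fifth problem, abelian case [13, 17].) A connected abelian topological group that is an $n$-dimensional topological manifold is isomorphic, as a topological group, to $\mathbb R^{n-k}\times(\mathbb R/\mathbb Z)^k$ for some $k$.

## 2 Heterogeneous multi-agent systems under graph-independent coupling

### 2.1 The classification

Cut an edge of a locked tree. If the graph does not matter, the relative state across the cut should depend only on which agents lie on one side. Merging two sets of agents then defines an addition of relative states. We will show that this is ordinary addition in suitable coordinates.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(i) Each group has the same locked velocity on all trees.*

*(ii) The law is graph independent.*

*(iii) There are an odd homeomorphism $g:Z\to\mathbb R^n$, open sets $\Omega_\theta\ni0$ in $\mathbb R^n$, and continuous injections $\mu_\theta:\Omega_\theta\to\mathbb R^n$ such that, for all $\theta$ and $d$,*

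$$D_\theta^d=\Big\{z\in Z^d:\sum_{k=1}^dg(z_k)\in\Omega_\theta\Big\},\qquad U_\theta(z_1,\dots,z_d)=\mu_\theta\Big(\sum_{k=1}^dg(z_k)\Big).\tag{5}$$

*In this case $g$ is unique up to an invertible linear map. The velocity $h$ depends continuously on the $f_i$ and is the unique solution of*

$$\sum_{i=1}^N\phi_i(h-f_i)=0,\qquad\phi_i:=\mu_{\theta_i}^{-1}.\tag{6}$$

Equation (6) defines an M-estimator of location [7]. We start with the easy direction.

**Lemma 2.** *For a law of the form (5), the velocity of every locked state solves (6). Every solution of (6) is the velocity of exactly one locked state on each tree.*

*Proof.* Equation (3) reads

$$\sum_{j\in\mathcal N_i}g(y_j-y_i)=\phi_i(h-f_i).\tag{7}$$

Summing over $i$ gives (6), since $g$ is odd.

Conversely, let $h$ solve (6). Delete an edge $ij$ of a tree and let $S$ be the component containing $j$. Summing (7) over $S$ forces

$$g(y_j-y_i)=-\sum_{k\in S}\phi_k(h-f_k).$$

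By (6), these prescriptions agree for the two orientations of the edge. They determine the offsets, because $g$ is a bijection onto $\mathbb R^n$. Summing them over $j\in\mathcal N_i$ and using (6) gives (7). □

For the next three lemmas, suppose that Assumptions 1 and 2 and statement (i) hold.

A *loaded agent* is a pair $(\theta,u)$ with $u\in\mathbb R^n$. A *population* is a finite non-empty multiset of loaded agents, and $A+B$ denotes the union with multiplicities. Take a tree whose vertices are the members of a population. A *labeling* assigns vectors $z_{ij}=-z_{ji}$ to its edges so that

$$U_{\theta_i}(z_{ij}:j\in\mathcal N_i)=u_i\quad\text{at every vertex } i.\tag{8}$$

We say that $i$ *sees* $z_{ij}$. As a tree has no cycles, a labeling is the same as a locked state with $h=0$ for the group $f_i=-u_i$.

Call a population *neutral* if some tree on it has a labeling. By (i) and Assumption 2, **every tree on a neutral population has exactly one labeling.** Let $Z_0\subseteq Z$ be the set of all vectors that occur in labelings, so that $0\in Z_0=-Z_0$. Let $\mathcal P$ be the set of populations $A$ such that $A+B$ is neutral for some population $B$.

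A *branch* on $A$ with *output* $z$ is a rooted tree on $A$, with antisymmetric edge labels, that satisfies (8) when the root is given the additional argument $z$. Three facts are immediate.

- **(F1)** Two branches with opposite outputs, joined at their roots, form a labeling.
- **(F2)** If $A+B$ is neutral, then any rooted trees on $A$ and on $B$ carry branches with opposite outputs in $Z_0$. (Join the roots, label the tree, and cut the new edge.)
- **(F3)** Every $z\in Z_0$ is the output of a branch on some $A\in\mathcal P$.

**Lemma 3.** *The set $\mathcal P$ is closed under $+$. For $A\in\mathcal P$, all branches on $A$ whose output lies in $Z_0$ have the same output $\zeta(A)$. The map $\zeta:\mathcal P\to Z_0$ is onto, and for $A,B\in\mathcal P$,*

$$A+B\text{ is neutral}\iff\zeta(A)=-\zeta(B).\tag{9}$$

*Proof.* Take two branches with outputs $z,w\in Z_0$. By (F3), there are two more with outputs $-z,-w$. Join the four roots to a new vertex, which then sees $(-z,-w,z,w)$. By Assumption 1 this tuple is admissible for some type $\theta$. Giving the new vertex this type and the load $U_\theta(-z,-w,z,w)$, we obtain a labeling. Together with (F2), this proves that $\mathcal P$ is closed under $+$.

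Suppose now that the first two branches are carried by two copies of the same rooted tree on the same population. Exchange their labels. The new vertex sees the same four vectors in another order, so the result is a labeling of the same tree with the same loads. Uniqueness gives $z=w$. Hence a rooted tree on a population has at most one output in $Z_0$.

Finally, let $A+B$ be neutral, and fix a rooted tree on $B$. By (F2), the output of every rooted tree on $A$ is the negative of the output of this fixed tree. So $\zeta(A)$ is well defined. It is onto by (F3), and (9) follows from (F1) and (F2). □

**Lemma 4.** *The rule $\zeta(A)\oplus\zeta(B):=\zeta(A+B)$ makes $Z_0$ an abelian group with identity $0$ and inversion $z\mapsto-z$. For $z_1,\dots,z_d\in Z_0$,*

$$U_\theta(z_1,\dots,z_d)=u\iff(\theta,u)\in\mathcal P\ \text{ and }\ \zeta(\theta,u)=z_1\oplus\dots\oplus z_d.\tag{10}$$

*Proof.* Let $\zeta(A)=\zeta(A')$ and $B\in\mathcal P$. Choose $C$ with $A+B+C$ neutral. By (9), applied with $B+C$, the population $A'+B+C$ is neutral too. Hence $\zeta(A'+B)=-\zeta(C)=\zeta(A+B)$. So $\oplus$ is well defined, and it inherits commutativity and associativity from $+$.

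Splitting a neutral population $A+B+C$ in two ways, we get from (9)

$$z\oplus w=-v\iff z\oplus v=-w.\tag{11}$$

In particular, $z$ and $z\oplus w$ determine $w$, so cancellation holds. Agents with zero load carry branches with all labels and output zero, so $0\oplus0=0$. Cancelling $0$ in $(z\oplus0)\oplus0=z\oplus0$ gives $z\oplus0=z$. Then (11) gives $z\oplus(-z)=0$.

For (10), choose branches on populations $A_k$ with outputs $-z_k$. Join their roots to the vertex $a=(\theta,u)$. If the left side of (10) holds, this is a labeling. So $a\in\mathcal P$, and $\zeta(a)=-\zeta(\sum_kA_k)=\bigoplus_kz_k$. If the right side holds, then $a+\sum_kA_k$ is neutral by (9), so this tree has a labeling. By Lemma 3, the vertex $a$ sees $z_1,\dots,z_d$ in it. This is the left side. □

**Lemma 5.** *The set $Z_0$ is open and connected, $\oplus$ is continuous, and $h$ is continuous in $(f_1,\dots,f_N)$.*

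*Proof.* Fix a tree and the types of its vertices. Let $Y\subseteq(\mathbb R^n)^{N-1}$ be the set of antisymmetric edge labels for which all the inputs $u_i$ in (8) are defined. It is open and contains $0$.

By Assumption 2, the continuous map sending the labels to $(u_i-u_N)_{i<N}$ is a bijection from $Y$ onto $(\mathbb R^n)^{N-1}$. By (T1) it is a homeomorphism. Hence $Y$ is connected, and $h=f_N+u_N$ is continuous in the $f_i$. The set $Z_0$ is the union of the images of all such sets $Y$ under the projections to a label $z_{ij}$. These images are open, connected, and contain $0$, so $Z_0$ has the same properties.

Fix $\theta$, and consider $F(z,w,v)=(z,w,U_\theta(z,w,v))$ on the open set $D^3_\theta\cap Z_0^3$. By (10), the value of $U_\theta$ determines $z\oplus w\oplus v$, so $F$ is injective. By (T1), $F^{-1}$ is continuous. Since $\zeta(\theta,0)=0$, (10) also gives

$$F^{-1}(z,w,0)=\big(z,w,-(z\oplus w)\big)\qquad\text{for all }z,w\in Z_0.$$

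Hence $\oplus$ is continuous. □

*Proof of Theorem 1.* Under (iii), Lemma 2 and Assumption 2 show that (6) has exactly one solution and that (ii) holds. Clearly (ii) implies (i).

Assume (i). By Lemmas 4 and 5, (T2) applies to $(Z_0,\oplus)$. An element of order two would satisfy $z=-z$, so there is none, and $k=0$. We obtain a homeomorphism $g:Z_0\to\mathbb R^n$ with

$$g(z\oplus w)=g(z)+g(w).$$

It is odd, because inversion in $Z_0$ is $z\mapsto-z$.

Put $\Omega_\theta=g(D^1_\theta\cap Z_0)$ and $\mu_\theta(s)=U_\theta(g^{-1}(s))$. By (10) with one argument, $\mu_\theta$ is injective, and by (T1) its inverse is continuous. Comparing (10) for $d$ arguments with (10) for the single argument $z_1\oplus\dots\oplus z_d$ gives (5) for all tuples in $Z_0^d$.

It remains to show that $Z_0=Z$. The set $Z$ is connected, being a union of projections of connected sets containing $0$. So it suffices to show that $Z_0$ is closed in $Z$. Let $z_k\in Z_0$ converge to $z\in Z$, and choose $\theta$ with $(z,-z,0,0)\in D_\theta^4$. For large $k,l$,

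$$U_\theta(z_k,-z_l,0,0)=\mu_\theta\big(g(z_k)-g(z_l)\big).$$

The left side converges as $k,l\to\infty$, and taking $k=l$ shows that the limit is $0$. Since $\mu_\theta^{-1}$ is continuous, $g(z_k)$ is a Cauchy sequence. Thus $z_k$ converges in $Z_0$, and $z\in Z_0$. This proves (iii).

Finally, if $\tilde g$ also gives a representation (5), then $U_\theta(z,w,v)=0$ is equivalent to $\tilde g(z)+\tilde g(w)+\tilde g(v)=0$. So $\tilde g\circ g^{-1}$ is an additive homeomorphism, hence linear. □

**Remark 1** (uniqueness cannot be dropped). Let $n=1$ and $U=\sum_k\max\{z_k,0\}$. All inputs are non-negative, and the input of an agent with the largest offset vanishes. So every locked state has $h=\max_if_i$. One exists on each tree: take a fastest agent as the root, and place every other agent $h-f_i$ below its parent. The maximum is not of the form (6), since a solution of (6) depends injectively on each $f_i$. Only the uniqueness in Assumption 2 fails, for example on a path with $f=(1,0,1)$. ⋄

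**Remark 2** (other laws). Theorem 1 uses only equation (3). It therefore applies to a dynamic controller whose steady-state input is a function $U_\theta$ of the relative states that satisfies the assumptions. If a law depends also on time or on the synchronized state, the theorem applies for each frozen value. If a law uses edge weights and its velocity is independent of them, the theorem applies to its restriction to unit weights and again yields (6). ⋄

### 2.2 Necessity of the funnel

Consider two further requirements on a graph-independent law.

- The law has **bounded influence** if for each type $\theta$ there is $m$ such that, for $m+1$ agents of this type, $h(b,0,\dots,0)$ is bounded over $b\in\mathbb R^n$. This asks only that one outlier cannot drag a sufficiently large group at arbitrary speed.
- The law is **independent on balanced digraphs** if locked states on strongly connected digraphs with equal in- and out-degree at each vertex have the velocity $h(f_1,\dots,f_N)$ as well.

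**Theorem 6.** *Let a graph-independent law satisfy Assumptions 1 and 2.*

*(a) It has bounded influence if and only if every $\mu_\theta$ in (5) is a funnel function. In particular, no such law that is defined everywhere has bounded influence.*

*(b) It is independent on balanced digraphs if and only if $Z=\mathbb R^n$ and $g$ is linear. We may then take $g=\mathrm{id}$, so that $u_i=\mu_{\theta_i}(\nu_i/\psi)$.*

*Proof.* (a) Write $\phi=\mu_\theta^{-1}$ and $H(b)=h(b,0,\dots,0)$. Equation (6) reads

$$\phi(H(b)-b)=-m\,\phi(H(b)).\tag{12}$$

Let $H$ be bounded. For any $u\in\mathbb R^n$, the bounded continuous map $b\mapsto H(b)-u$ has a fixed point by Brouwer's theorem. So $u=H(b)-b$ lies in the domain of $\phi$, which is therefore all of $\mathbb R^n$. The right side of (12) is now bounded, so $\Omega_\theta=\phi(\mathbb R^n)$ is bounded.

Conversely, let $\Omega_\theta$ be bounded. For large $m$, (12) confines $\phi(H(b))$ to a compact subset of $\Omega_\theta$, and $H$ is bounded. For a law defined everywhere, $\Omega_\theta=\mathbb R^n$.

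(b) If $g$ is linear, the left sides of (7) add up to zero on a balanced digraph, and (6) follows.

Conversely, let $a,b,a+b\in Z$. Form a directed triangle whose vertices see $a$, $b$ and $-a-b$. To the vertex that sees $z$, attach a branch with output $z$ by an undirected edge. This vertex now sees $(z,-z)$, which is admissible by (5). The digraph is balanced and strongly connected, and with $f_i=-u_i$ we have a locked state with $h=0$.

When (7) is summed over all agents, the undirected edges cancel. Since $h$ must solve (6), we get $g(a)+g(b)=g(a+b)$. By continuity, $g$ equals a linear map $G$ near $0$, and $G$ is invertible. The same identity shows that $g-G$ is locally constant on the connected set $Z$, so $g=G$ on $Z$. Since $g$ is onto, $Z=\mathbb R^n$. □

To recover (1), we need to know that it satisfies Assumption 2.

**Lemma 7.** *Let $\phi_i:\mathbb R^n\to\mathbb R^n$ be continuous, bounded and strictly monotone, with $\phi_i(0)=0$. Then (6) has exactly one solution, and $|h|\le C(1+\max_i|f_i|)$ with $C$ independent of the $f_i$.*

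*Proof.* Let $|\phi_i|\le B$, $F=\max_i|f_i|$, and $r=\min_{i,|e|=1}\langle\phi_i(e),e\rangle>0$. Monotonicity along rays gives $\langle\phi_i(u),u\rangle\ge r|u|$ for $|u|\ge1$. Hence, whenever $|h|\ge1+(1+B/r)F$,

$$\langle\phi_i(h-f_i),h\rangle\ge r(|h|-F)-BF>0.$$

This gives the bound, and existence by Brouwer's theorem. Strict monotonicity gives uniqueness. □

Call a law *isotropic* if applying an orthogonal map to all its arguments preserves the domain and transforms the value by the same map. Such a law needs no common coordinate frame. Call it *attractive* if $\langle U_\theta(z),z\rangle\ge0$ on $D^1_\theta$.

**Corollary 8.** *In any dimension, the following are equivalent.*

*(i) The law satisfies Assumptions 1 and 2, is graph independent, also on balanced digraphs, has bounded influence, and is isotropic and attractive.*

*(ii) The law is (1) with unit weights, $\psi_i=r_{\theta_i}\psi$ and $\gamma_i=\gamma_{\theta_i}$, where $r_\theta>0$ and $s\mapsto\gamma_\theta(s)s$ is an increasing homeomorphism of $[0,1)$ onto $[0,\infty)$.*

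*Proof.* Under (i), Theorem 6 gives $g=\mathrm{id}$ and funnel functions $\mu_\theta$. The set $\Omega_\theta$ is open, bounded, connected, invariant under orthogonal maps, and contains $0$. It is thus a ball, of radius $r_\theta$ say. The vector $\mu_\theta(s)$ is fixed by all orthogonal maps that fix $s$, so it is a multiple of $s$. The factor depends only on $|s|$ and is non-negative. As $\mu_\theta$ is a homeomorphism, (ii) follows.

Under (ii), Assumption 1, isotropy and attractivity are clear. We have $\phi_i(u)=r_{\theta_i}\beta_i(|u|)u/|u|$, where $\beta_i$ is the inverse of $s\mapsto\gamma_i(s)s$. This map is bounded, and it is strictly monotone as the gradient of a strictly convex function. Lemmas 7 and 2 give Assumption 2, and Theorems 1 and 6 give the rest. □

The gain condition in (ii) is slightly weaker than that of [11], where $\gamma_i$ itself is non-decreasing.

**Remark 3** (unbalanced digraphs). Under Assumptions 1 and 2, no law is independent on all strongly connected digraphs. By Theorem 6(b), it would have $g=\mathrm{id}$. On an unbalanced digraph there are small offsets with $\sum_i\sum_{j\in\mathcal N_i}(y_j-y_i)\ne0$. With $f_i=-u_i$, they form a locked state that violates (6). ⋄

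## 3 Emergent behavior of vector agents under funnel coupling

Section 2 concerns locked states and says nothing about their stability. We now show that monotone funnel functions produce the behavior (4). In this section the graph may have positive weights $\alpha_{ij}=\alpha_{ji}$, and

$$\dot x_i=f_i(t,x_i)+\mu_i(\nu_i/\psi(t)).\tag{13}$$

**Assumption 3** (emergent behavior).

(a) Each $f_i$ is $C^1$. It is bounded, together with its first derivatives, on $[t_0,\infty)\times B$ for every ball $B$.

(b) Each $\mu_i:\Omega_i\to\mathbb R^n$ is a $C^1$ funnel function, and $v^\top D\mu_i(s)v\ge\underline\gamma|v|^2$ for some $\underline\gamma>0$ and all $s,v$.

(c) $\psi$ is $C^2$, with $0<\psi\le\overline\psi$, $|\dot\psi|\le\lambda\psi$ and $|\ddot\psi|\le\lambda$. ⋄

Part (b) covers $\mu(s)=s/(1-|s|)$ and its element-wise version, and $D\mu_i$ need not be symmetric. The matrix $D\phi_i=(D\mu_i)^{-1}$ has a positive definite symmetric part. Hence Lemma 7 applies, and $h$ is $C^1$ by the implicit function theorem.

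**Theorem 9.** *Let Assumption 3 hold and let $R,M>0$. There are $C,\kappa,\varepsilon^*>0$, depending on $\psi$ only through $\overline\psi$ and $\lambda$, with the following property. Consider a maximal solution of (13) on $[t_0,\omega)$ with $|u_i(t_0)|\le M$, and suppose that $|x_s|\le R$ on $[t_0,T)$, where $T\le\omega$.*

*(a) If $T$ is finite, then $T<\omega$. Thus the funnel boundary is not reached while $x_s$ stays bounded.*

*(b) If $\sup\psi\le\varepsilon\le\varepsilon^*$, then on $[t_0,T)$ we have $|u_i|\le C$, $|x_i-x_s|\le C\psi(t)$, and*

$$|\dot x_i-f_{\rm em}(t,x_s)|\le C\big(\psi(t)+e^{-\kappa(t-t_0)/\varepsilon}\big).\tag{14}$$

See Appendix A for the proof.

**Corollary 10.** *Let Assumption 3 hold and $|u_i(t_0)|\le M$. Let $\xi$ solve (4) with $\xi(t_0)=x_s(t_0)$ and $|\xi|\le R-1$ on $[t_0,T)$. Suppose that $T$ is finite or that $f_{\rm em}$ is contractive. Then there is $C'$ such that, for all sufficiently small $\varepsilon$ and $\sup\psi\le\varepsilon$, the solution of (13) exists on $[t_0,T)$ and*

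$$|x_i(t)-\xi(t)|\le C'\varepsilon.$$

*In the contractive case with $T=\infty$ and $\psi(t)\to0$, we also have $x_i(t)-\xi(t)\to0$.*

*Proof.* Let $\Lambda$ be a one-sided Lipschitz constant of $f_{\rm em}$ on the ball of radius $R$, chosen negative in the contractive case. As long as $|x_s|\le R$, (14) gives

$$|x_s(t)-\xi(t)|\le C\int_{t_0}^te^{\Lambda(t-\tau)}\big(\psi(\tau)+e^{-\kappa(\tau-t_0)/\varepsilon}\big)\,d\tau.$$

The right side is $O(\varepsilon)$ uniformly on $[t_0,T)$. For small $\varepsilon$, the norm $|x_s|$ therefore cannot reach $R$, and Theorem 9(a) gives existence. If $\Lambda<0$ and $\psi\to0$, the integral tends to zero. The bound $|x_i-x_s|\le C\psi$ completes the proof. □

## 4 Discussions on the design of emergent dynamics

### 4.1 Rules that cannot emerge

By (6), merging two groups with the same velocity preserves that velocity. This gives a quick test of a proposed rule.

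**Example 1.** Consider the trimmed mean that discards the lowest and the highest quarter of the values. It equals $0$ for $(0,0,0,8)$ and for $(-1,-1,1,8)$, but $1/4$ for their union. So no law satisfying Assumptions 1 and 2 produces it on all trees. ⋄

### 4.2 Tolerating faulty agents

Let all agents have the same type, and fix $0<c\le\ell$. Call an agent *healthy* if its vector field is contractive with rate $c$, is $\ell$-Lipschitz in the state, and satisfies $|f_i(t,0)|\le1$. All vector fields are continuous. Those of the other, *faulty*, agents are otherwise arbitrary, but these agents still apply the coupling law.

The law **tolerates the fraction** $p\in(0,1)$ if there is $R$ with the following property: for every $N$, whenever at most $pN$ agents are faulty, all maximal solutions of (4) are global and satisfy $\limsup_{t\to\infty}|\xi(t)|\le R$.

For $n=1$, the law (1) tolerates every $p<1/2$, because (6) keeps $h$ within a fixed distance of the range of the healthy velocities. This is the majority effect pointed out in [11]. For general $n$, a central coordinator could achieve every $p<1/(n+1)$ by following a centerpoint of the velocities [18], which lies in the convex hull of the healthy ones. Neither fraction depends on $c/\ell$. Graph-independent coupling of vector agents cannot achieve any such fraction.

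**Theorem 11.** *Let $n\ge2$.*

*(a) Each law of Corollary 8(ii) tolerates $p$ if and only if $p<c/(c+\ell)$.*

*(b) If a graph-independent law satisfying Assumptions 1 and 2 tolerates $p$, then its node function is a funnel function and*

$$p\le6\,n^{1/(n-1)}\,\frac c\ell\le12\,\frac c\ell.$$

The proof is in Appendix B. Since $c/(c+\ell)\ge c/(2\ell)$, Euclidean funnel coupling is optimal in this class up to a factor that does not depend on the dimension.

The sufficiency in (a) adapts Minsker's lemma on the geometric median [12]. Thresholds governed by a condition number also occur for particular gradient filters in fault-tolerant optimization [5]. Part (b) holds for all laws of the class, and this is where the classification is needed.

## 5 Conclusion

Among the static laws that satisfy Assumptions 1 and 2, graph independence is equivalent to the existence of a conserved edge flow, and every emergent dynamics is an M-estimator of the individual vector fields. The funnel was introduced to shape transients, but in this class it is also the only way to bound the influence of a single agent. For vector agents, monotone funnel coupling realizes its emergent dynamics under Assumption 3, and the Euclidean version tolerates an order-optimal fraction of faulty agents. We have not determined which non-monotone vector laws of the form (5) have stable locked states on every graph. The classification without uniqueness of locked states also remains open.

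## Appendix A. Proof of Theorem 9

We estimate velocities by differentiating the equation, as is customary for monotone evolution equations [3]. Constants may depend on $R$, $M$, the graph, the $f_i$, the $\mu_i$, $\overline\psi$ and $\lambda$. All estimates are on $[t_0,T)$.

Let $L$ be the Kronecker product of the graph Laplacian with $I_n$. Let $L^+$ be its pseudoinverse, and let $\lambda_2$ and $\lambda_N$ be its smallest and largest positive eigenvalues. With stacked vectors, define

$$s=-Lx/\psi,\qquad v=\dot x,\qquad q=\psi\dot s=-Lv-\dot\psi s,\qquad V=\sqrt{q^\top L^+q}.$$

Both $s$ and $q$ lie in the range of $L$, so $\lambda_2V^2\le|q|^2\le\lambda_NV^2$.

Since $s_i\in\Omega_i$, the vector $s$ is bounded. Hence $|x_i-x_s|\le C\psi$, and the $f_i$ and their first derivatives are bounded along the solution. From $Lv=-q-\dot\psi s$ we get

$$|v_i-\dot x_s|\le C(V+\psi).\tag{A.1}$$

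The identity $\sum_is_i=0$ reads $\sum_i\phi_i(v_i-f_i(t,x_i))=0$. By the definition of $h$, this means

$$\dot x_s=h(a_1,\dots,a_N),\qquad a_i=f_i(t,x_i)-(v_i-\dot x_s).\tag{A.2}$$

Lemma 7 and (A.1) now give

$$|v|+|u|+|\dot f|\le C(1+V),\tag{A.3}$$

where $\dot f$ stacks the total time derivatives of $f_i(t,x_i(t))$.

The right side of (13) is $C^1$, so $x$ is $C^2$. With $J=\operatorname{diag}(D\mu_i(s_i))$, we have $\dot v=\dot f+Jq/\psi$. Therefore

$$\dot q=-L\dot f-\frac1\psi LJq-\ddot\psi s-\frac{\dot\psi}\psi q.$$

Multiplying by $q^\top L^+$ and using $q^\top L^+L=q^\top$, we obtain

$$\frac12\frac d{dt}V^2=-q^\top\dot f-\frac{q^\top Jq}\psi-\ddot\psi\,q^\top L^+s-\frac{\dot\psi}\psi V^2.$$

Put $\kappa=\underline\gamma\lambda_2/2$. The function $V$ is locally Lipschitz, and by (A.3) there is $C_1$ such that

$$\dot V\le C_1+\Big(C_1-\frac{2\kappa}\psi\Big)V\quad\text{almost everywhere.}\tag{A.4}$$

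Moreover, $V(t_0)\le C$ because $|u_i(t_0)|\le M$.

(a) If $T$ is finite, (A.4) bounds $V$, and (A.3) bounds $u$. Thus $s_i=\phi_i(u_i)$ stays in a compact subset of $\Omega_i$. Since $x$ is bounded too, the solution continues beyond $T$.

(b) Let $\varepsilon^*=\kappa/(C_1+\lambda)$. For $\psi\le\varepsilon\le\varepsilon^*$, substitution shows that

$$\frac{C_1}\kappa\psi(t)+V(t_0)e^{-\kappa(t-t_0)/\varepsilon}$$

is a supersolution of (A.4), so it bounds $V$. In particular, $u$ and the $a_i$ are bounded. By (A.1), $|a_i-f_i(t,x_s)|\le C(V+\psi)$. Since $h$ is Lipschitz on bounded sets, (A.2) gives $|\dot x_s-f_{\rm em}(t,x_s)|\le C(V+\psi)$. Together with (A.1), this is (14). □

## Appendix B. Proof of Theorem 11

Put $\sigma=c/\ell$ and $\rho=p/(1-p)$. With $m$ healthy and $b$ faulty agents, $b\le pN$ means $b\le\rho m$. Also, $p<c/(c+\ell)$ means $\rho<\sigma$.

### B.1 Sufficiency in (a)

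Scaling $\phi$ does not change (6). So we may write $\phi(u)=\beta(|u|)u/|u|$, where $\beta$ increases from $0$ to $1$. Choose $\rho'\in(\rho,\sigma)$ and $C_0$ with $\beta(C_0)=\rho/\rho'$.

Fix $(t,\xi)$, and put $a=\ell^2/c$ and $o=-a\xi$. For a healthy agent,

$$|f_i(t,\xi)-f_i(t,0)+a\xi|^2\le(\ell^2-2ac+a^2)|\xi|^2=a^2(1-\sigma^2)|\xi|^2.$$

Hence $|f_i-o|\le r:=1+a\sqrt{1-\sigma^2}\,|\xi|$. We claim that

$$|h-o|\le C_0+\frac r{\sqrt{1-\rho'^2}}.\tag{B.1}$$

Suppose not, and let $w=(h-o)/|h-o|$. For a healthy agent, $|h-f_i|>C_0$. The angle between $h-f_i$ and $w$ is acute, with sine at most $r/|h-o|<\sqrt{1-\rho'^2}$. Thus $\langle\phi(h-f_i),w\rangle>\rho$. For a faulty agent this product exceeds $-1$. The sum over all agents exceeds $\rho m-b\ge0$, which contradicts (6).

From (B.1) we obtain

$$\langle f_{\rm em}(t,\xi),\xi\rangle\le-a\Big(1-\frac{\sqrt{1-\sigma^2}}{\sqrt{1-\rho'^2}}\Big)|\xi|^2+\Big(C_0+\frac1{\sqrt{1-\rho'^2}}\Big)|\xi|.$$

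The coefficient of $|\xi|^2$ is negative, and neither coefficient depends on the agents. So the law tolerates $p$.

### B.2 A consequence of tolerance

Let a graph-independent law satisfying Assumptions 1 and 2 tolerate $p$ with radius $R$. Take $m\ge1/p$ agents with vector field $-cx$ and one with $-cx+v$. By (6), the emergent dynamics is $\dot\xi=-c\xi+h(v,0,\dots,0)$. Hence $|h(v,0,\dots,0)|\le cR$ for all $v$. By Theorem 6(a), the node function $\mu:\Omega\to\mathbb R^n$ is a funnel function.

Let $K$ be the convex hull of $\Omega$, which is open and bounded. Fix $R'>R$. For $e$ in the Euclidean unit sphere $S$, put $\Phi(e)=\phi(\ell R'e)$.

**Lemma 12.** *If $e,e'\in S$ and the segment $[\Phi(e),\Phi(e')]$ meets $-\rho K$, then $|e+e'|<2\sigma$.*

*Proof.* By hypothesis,

$$\tau\Phi(e)+(1-\tau)\Phi(e')+\sum_k\tau_ks_k=0,$$

with $\tau\in[0,1]$, finitely many $s_k\in\Omega$, $\tau_k>0$ and $\sum_k\tau_k=\rho$. Replace $\tau$ and the $\tau_k$ by nearby rationals, without increasing the $\tau_k$. Since $\Omega$ is open, a small change of $s_1$ restores the equation. Clearing denominators gives

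$$m_1\Phi(e)+m_2\Phi(e')+\sum_{j=1}^bs_j'=0,\qquad s'_j\in\Omega,\quad 1\le b\le\rho(m_1+m_2).\tag{B.2}$$

Suppose that $|e+e'|\ge2\sigma$, and put $w=(e+e')/|e+e'|$. Then $\langle w,e\rangle=\langle w,e'\rangle\ge\sigma$. Let $O$ be the rotation that takes $w$ to $e$ in the plane of these vectors and fixes its orthogonal complement ($O=I$ if $e=w$). Define $O'$ likewise for $e'$. Since $\langle Ox,x\rangle\ge\sigma|x|^2$, the vector field $-\ell Ox$ is healthy, and so is $-\ell O'x$.

Take $m_1$ and $m_2$ agents with these two fields, and $b$ agents with the constant fields $-\mu(s_j')$. At $\xi=R'w$, equation (B.2) is (6) with $h=0$. So (4) has an equilibrium of norm $R'>R$, a contradiction. □

For the laws in (a), normalized as in B.1, $K$ is the open unit ball. As $n\ge2$, we can choose $|e+e'|=2\sigma$. The midpoint of the segment then has norm less than $\sigma$, so Lemma 12 forces $\rho<\sigma$. This completes the proof of (a).

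### B.3 Proof of (b)

We may assume $\sigma<1/6$, since the bound is trivial otherwise. Let $\|\cdot\|$ be the norm whose open unit ball is $K\cap(-K)$. Let $j_K$ be the Minkowski functional of $K$. It is subadditive, and $j_K\le\|\cdot\|$.

Choose a maximal set of points $w_1,\dots,w_P$ with $\|w_k\|=1$ and mutual distances at least $p$ in this norm. The open balls of radius $p/2$ around them are disjoint and lie in the shell $1-p/2<\|\cdot\|<1+p/2$. Comparing volumes,

$$P\le(2/p+1)^n-(2/p-1)^n\le2n(3/p)^{n-1}.$$

The image under $\phi$ of the open ball of radius $\ell R'$ is a bounded open neighborhood of $0$ with boundary $\Phi(S)$. Every ray from $0$ therefore meets $\Phi(S)$. Choose $e_k\in S$ and $t_k>0$ with $\Phi(e_k)=-t_kw_k$.

Now let $e\in S$, and write $\Phi(e)=tw$ with $t>0$ and $\|w\|=1$. By maximality, $\|w-w_k\|<p$ for some $k$. At least one of $\pm w_k$ lies outside $K$.

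- If $-w_k\notin K$, then $t_k<1$, because $-t_kw_k\in K$.
- If $w_k\notin K$, then $j_K(w)\ge j_K(w_k)-\|w_k-w\|>1-p$. Since $tw\in K$, we get $t<1/(1-p)$.

In both cases $\min\{t,t_k\}<1/(1-p)$. The segment $[\Phi(e),\Phi(e_k)]$ contains the point

$$\frac{t\,t_k}{t+t_k}(w-w_k),$$

whose norm $\|\cdot\|$ is less than $p/(1-p)=\rho$. This point lies in $-\rho K$, so Lemma 12 gives $|e+e_k|<2\sigma$.

Thus $S$ is covered by $P$ spherical caps centered at the points $-e_k$, each of angular radius $\alpha<\pi/2$ with $\sin\alpha\le2\sigma$. The convex hull of such a cap lies in the half ball of radius $\sin\alpha$ with the same base. Surface area is monotone for convex bodies, so the cap covers at most the fraction $\frac12(2\sigma)^{n-1}$ of $S$. It follows that

$$1\le\tfrac12P(2\sigma)^{n-1}\le n(6\sigma/p)^{n-1}.$$

Hence $p\le6n^{1/(n-1)}\sigma$. Since $n\le2^{n-1}$, this is at most $12\sigma$. □
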